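# The price of a convex formulation for multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian negative log-likelihood of a multivariate regression with coefficient matrix $C$ and error precision matrix $\Omega$ is convex in $(B,\Omega)=(C\Omega,\Omega)$. The fast rates proved by Zhu [2020] under this parameterization, however, use a nonconvex penalty. We ask what is lost if the whole program must be convex. Suppose there are $n$ observations, $p$ Gaussian covariates and $q$ responses, and that $C$ has $s\ge q$ nonzero rows and operator norm at most $R$. We show that every convex penalty on $(B,\Omega)$ multiplies the worst-case joint error by $R^2$, until that error is of constant order. This holds for the likelihood, pseudo-likelihood and D-trace losses, and the group lasso attains the bound. If only the penalized likelihood as a whole is required to be convex, then for fixed $q$ there is a threshold at $n\asymp R^2s\log p$. Below it no criterion is uniformly consistent, and above it the minimax rate is attainable. We find the exact constant of the threshold for one response, and its dependence on the condition number of $\Omega$ for several. Finally, we give a loss that is jointly convex in the original parameters $(C,\Omega)$ and has neither limitation.

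## 1 Introduction

In *multivariate linear regression*, several correlated responses are explained by a common set of covariates. Two matrices are of interest: the coefficient matrix $C$, and the precision matrix $\Omega$ of the errors, whose zeros describe the conditional independences among the responses. In high dimensions both are regularized, and it is attractive to estimate them by one convex program.

The penalized likelihood of Rothman et al. [2010] is not convex in $(C,\Omega)$. The negative log-likelihood is convex in the natural parameters $(B,\Omega)=(C\Omega,\Omega)$, which are also used for conditional Gaussian graphical models [Sohn and Kim, 2012, Wytock and Kolter, 2013]. Zhu [2020] observed that $B$ has the same nonzero rows as $C$, and that the pseudo-likelihood and D-trace losses are convex in $(B,\Omega)$ too. His statistical guarantees concern a truncated lasso penalty, which is nonconvex, and an algorithm started at a consistent two-step estimator. More recently, Zhao and Feng [2026] developed self-concordant algorithms for a version with convex penalties.

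Particular convex penalties have been analyzed for one response. Städler et al. [2010] put an $\ell_1$ penalty on $C\Omega^{1/2}$, and Sun and Zhang [2010, 2012] showed that the estimated noise level then has a bias that grows with the signal. Yu and Bien [2019] proposed general convex penalties on the natural parameters. For two of them they proved error bounds that also grow with the signal. These results do not say whether a better penalty exists. Lower bounds for large classes of convex penalties are known for least squares estimation of the coefficients [Bellec, 2018, Celentano and Montanari, 2022, Tan et al., 2026]. They do not involve the error covariance, and in the sparse regime considered here the lasso has the optimal order for that problem.

In this article, we determine the best that a convex formulation can do. Let $\rho=s(q+\log p)/n$, the minimax rate for row-sparse regression [Lounici et al., 2011]. There are three contributions.

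First, the best rate over all convex penalties is $R^2\rho$. The penalty need not be a norm, separable or symmetric, and it may depend on the design and on $s$ and $R$. The known bias of the $\ell_1$ penalty therefore cannot be repaired by another convex penalty without an equally large error in the fitted values.

Second, a nonconvex penalty can borrow curvature from $-\log\det\Omega$ and leave the criterion convex. This removes the factor $R^2$, but only when $n\gtrsim R^2s\log p$. For one response with smallest noise variance $\sigma^2$, the threshold is exactly
$$n=8\,(R/\sigma)^2\,s\log(p/n).$$

Third, the obstruction can be avoided by changing the loss. We construct a consistent loss that is jointly convex in $(C,\Omega)$, so that sparsity can be imposed directly on both matrices.

Section 2 describes the three formulations, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

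## 2 Models

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=XC^0+E\in\mathbb R^{n\times q},$$
where the rows of $E$ are independent $N(0,\Sigma^0)$ vectors, independent of $X$. Let $\Omega^0=(\Sigma^0)^{-1}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the Frobenius, nuclear and entrywise $\ell_1$ norms. The sum and the maximum of the Euclidean norms of the rows are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$.

Fix $0<\underline\omega<\bar\omega$. The parameter class is $\mathcal C(s,R)\times\mathcal O$, where
$$\mathcal C(s,R)=\{C:\ C\text{ has at most }s\text{ nonzero rows},\ \|C\|\le R\},\qquad \mathcal O=\{\Omega:\ \underline\omega I\preceq\Omega\preceq\bar\omega I\}.$$
Thus $R^2$ plays the role of a signal-to-noise ratio. The joint error of an estimator is
$$\operatorname{Error}=\frac1n\|X(\widehat C-C^0)\|_F^2+\|\widehat\Omega-\Omega^0\|_F^2 .$$

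### 2.1 Convex penalties

Let $S(C)=(Y-XC)^\top(Y-XC)/n$, and let $\Omega_D$ be the diagonal part of $\Omega$. The three losses of Zhu [2020] have the form
$$L_n=\tfrac12\operatorname{Tr}[A(\Omega)S(C)]+\ell(\Omega),\tag{1}$$
with the following choices.

| Loss | $A(\Omega)$ | $\ell(\Omega)$ |
|---|---|---|
| Likelihood | $\Omega$ | $-\frac12\log\det\Omega$ |
| Pseudo-likelihood | $\Omega\Omega_D^{-1}\Omega$ | $-\frac12\log\det\Omega_D$ |
| D-trace | $\Omega^2$ | $-\operatorname{Tr}\Omega$ |

Each is convex in $(B,\Omega)$, and its gradient in $\Omega$ at fixed $C$ vanishes when $S(C)=\Omega^{-1}$. We study the program
$$\underset{B,\ \Omega\succ0}{\text{minimize}}\ \ L_n+P(B,\Omega),\qquad \widehat C=\widehat B\widehat\Omega^{-1}.\tag{2}$$
The penalty $P$ may take the value $+\infty$, so constraints are included. It may depend on $X$ and on the parameter class, but not on $Y$. Minimizers are required to have finite objective value.

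We call $P$ a *convex penalty* if it is convex in $(C\Omega^\alpha,\Omega^\alpha)$ for $\alpha=1$ or $\alpha=1/2$. These are the two convexifying parameterizations mentioned by Zhu [2020].

### 2.2 Convex criteria

A penalty need not be convex for (2) to be convex. This idea has been used with the curvature of least squares [Zhang, 2010], and with that of $-\log\det\Omega$ for penalties on $\Omega$ [Zhu and Li, 2018].

For the likelihood loss, we call (2) a *convex criterion* if
$$\Pi(B,\Omega)=P(B,\Omega)-\tfrac12\log\det\Omega\quad\text{is convex in }(B,\Omega).\tag{3}$$
For a given $P$, condition (3) says exactly that (2) is convex for every data set. Necessity follows by taking $X=0$ and $Y=0$. Sufficiency follows because the trace term in (1) is convex in $(B,\Omega)$.

For example, when $q=1$ the penalty
$$P=-\tfrac12\log(1-\Lambda\|C\|_1)\tag{4}$$
gives $\Pi=-\frac12\log(\Omega-\Lambda\|B\|_1)$, which is convex. Both are $+\infty$ where the logarithm is undefined. This penalty depends only on the original coefficients, so it does not enter the estimating equation for $\Omega$.

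### 2.3 An alternative formulation

One can also keep $(C,\Omega)$ and change the loss. With $w=4\bar\omega$, define
$$L_n^\circ(C,\Omega)=\tfrac12\operatorname{Tr}\big[(wI-\Omega)^{-1}S(C)\big]+\tfrac12\operatorname{Tr}\psi(\Omega),\qquad \psi(x)=\frac1{w^2}\log\frac{w-x}{x}-\frac1{w(w-x)}.\tag{5}$$
Since $\psi'(x)=-1/\{x(w-x)^2\}$, we have
$$\nabla_\Omega L_n^\circ=\tfrac12(wI-\Omega)^{-1}\{S(C)-\Omega^{-1}\}(wI-\Omega)^{-1}.\tag{6}$$
This gradient again vanishes when $S(C)=\Omega^{-1}$. The corresponding estimator solves
$$\underset{C,\ \Omega\in\mathcal O}{\text{minimize}}\ \ L_n^\circ(C,\Omega)+\lambda\|C\|_{2,1}+\lambda_\Omega\|\Omega\|_1.\tag{7}$$

## 3 Theory

We impose the following assumption throughout, and allow $p,q,s,R$ to depend on $n$.

**Assumption (A).** The entries of $X$ are independent standard normal, $p\ge n^2$, and $\rho=s(q+\log p)/n\to0$ as $n\to\infty$.

Put $\lambda_n=\sqrt{(q+\log p)/n}$. Constants, including those hidden in $\lesssim$, depend only on $\underline\omega$ and $\bar\omega$. In Theorem 2 they may also depend on $q$ and $\tau$.

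A program *attains* $\varepsilon_n$ if it has a minimizer and all its minimizers satisfy $\operatorname{Error}\lesssim\varepsilon_n$, with probability tending to one uniformly over the class.

A family of programs *fails at level* $\varepsilon_n$ if the following holds on a set of designs of probability tending to one. For each program in the family there is a parameter in the class at which, with conditional probability $1-o(1)$ given $X$, no minimizer has $\operatorname{Error}\le\varepsilon_n$. The set of designs and the $o(1)$ term are common to the whole family.

**Theorem 1.** *Let $q\le s$, and let $L_n$ be any of the three losses. There are constants $c,c_1,R_0>0$ such that the following hold for $R\ge R_0$.*

*(a) The family of all convex penalties fails at level $c\min(1,R^2\rho)$.*

*(b) The penalty $c_1\lambda_n\|B\|_{2,1}$, with the constraint $\Omega\in\mathcal O$, attains $R^2\rho$.*

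The two bounds match whenever $R^2\rho\le1$. The lower bound uses only the precision matrices $\underline\omega I$ and $\bar\omega I$, so sparsity of $\Omega^0$ does not help. It follows from a deterministic inequality that holds for every design (Proposition 1).

The mechanism is easiest to see for $q=1$. To estimate $\Omega$ well, the penalty must be nearly constant along each ray $\{(C\Omega,\Omega):\Omega\in\mathcal O\}$. A convex function that is nearly constant along a fan of rays cannot vary much across the fan. It is then too flat to stop the estimator from fitting the noise.

We turn to convex criteria. Let $\kappa$ be the largest condition number of a matrix in $\mathcal O$. Thus $\kappa=1$ if $q=1$, and $\kappa=\bar\omega/\underline\omega$ otherwise. Define
$$J_*=1+\frac{(\kappa+1)^2}{4\kappa},\qquad n_*=2J_*^2\,\bar\omega R^2s\log(p/n).$$

**Theorem 2.** *Fix $q$ and $\tau\in(0,1)$.*

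*(a) If $n\le(1-\tau)n_*$, the family of all convex criteria fails at a constant level $c>0$.*

*(b) There is an absolute constant $c_0$ such that, if $n\ge c_0n_*$, some convex criterion attains $\rho$.*

*(c) If $q=1$ and $n\ge(1+\tau)n_*$, the penalty (4) with a suitable $\Lambda$ attains $o(1)$.*

For one response, the threshold for consistency is therefore exactly $n_*=8\bar\omega R^2s\log(p/n)$. For several responses it is $\kappa^2\bar\omega R^2s\log p$, up to absolute constants.

When $R^2\asymp s$, the signal size of $s$ rows of constant length, the threshold is of order $s^2\log p$. This is also the scaling in $s$ assumed by Zhu [2020]. The next result shows that order $s\log p$ is the relevant scale once the loss is changed.

**Theorem 3.** *The loss $L_n^\circ$ is jointly convex in $(C,\Omega)$ on $\mathbb R^{p\times q}\times\mathcal O$. Let $\lambda=c_2\lambda_n$ and $\lambda_\Omega=c_2\sqrt{\log q/n}$, where $c_2$ is a sufficiently large constant. Over the parameters for which $\Omega^0$ has at most $a_0$ nonzero entries, the program (7) attains*
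$$\rho+\frac{a_0\log q}{n}.$$
*No bound on $R$ is needed, and $q$ may exceed $s$.*

Rates that do not depend on $R$ are familiar from two-step methods [Cai et al., 2013]. They are also familiar from the scaled and multivariate square-root lassos [Sun and Zhang, 2012, Molstad, 2022], which are jointly convex in $(C,\Sigma^{1/2})$. The new feature of (7) is that $C$ and $\Omega$ are both variables of a single convex program, so both can be made sparse.

## 4 Discussions

The three formulations behave differently. Convex penalties on $(B,\Omega)$ lose a factor of the signal-to-noise ratio. Convex likelihood criteria lose nothing in order above a sample size threshold, and are inconsistent below it. The loss (5) avoids both problems. However, it weights the residuals by a matrix of condition number at most $4/3$, so it gives up the generalized least squares weighting of the likelihood.

Our lower bounds concern the joint error, and do not say which of its two terms is large. They do not cover penalties chosen by looking at $Y$, as in cross-validation or iterative reweighting. Theorem 2(b) is an existence result, and we do not claim an efficient algorithm for its penalty. The exact threshold for $q\ge2$ remains open, as does the sharp form of Theorem 1 for $q>s$.

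---

# Supplementary Material

## Notation and lemmas

Put $\mathsf X=X/\sqrt n$, $\xi=E/\sqrt n$ and $\xi_0=\xi(\Omega^0)^{1/2}$. For an estimate $\widehat C$, write
$$\Delta=\widehat C-C^0,\qquad e=\mathsf X\Delta,\qquad r=\xi-e,\qquad \widehat S=r^\top r .$$
Let $\mathcal E$ be the event on which
$$\|\mathsf X^\top\xi_0\|_{2,\infty}\le3\lambda_n,\qquad \|\xi_0^\top\xi_0-I\|\le3\lambda_n,\tag{S1}$$
$$\|v\|\le4\|\mathsf Xv\|+36\sqrt{\log p/n}\,\|v\|_1\quad\text{for all }v\in\mathbb R^p.\tag{S2}$$
Its probability does not depend on the parameter and tends to one. For (S1) this follows from the standard Gaussian tail bounds for norms and extreme singular values. For (S2) it is Theorem 1 of Raskutti et al. [2010]. If $q\le s$, or if $q$ is fixed, (S1) gives
$$\|\xi^\top\xi-\Sigma^0\|_F\lesssim\sqrt\rho.\tag{S3}$$

For a set $\mathcal C$ of $p\times q$ matrices, define
$$\gamma(\mathcal C)=\inf_{U\in\mathbb R^{n\times q}:\,U^\top U=I}\ \sup_{C\in\mathcal C}\ \langle U,\mathsf XC\rangle .$$

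We use two lemmas, which are proved at the end. The first is a variant of the quotient property of Gaussian matrices [see Wojtaszczyk, 2010]. The second is the usual group lasso argument, with weights.

**Lemma 1.** *With probability tending to one, the following hold.*

*(a) If $q\le s$, then $\gamma(\mathcal C(s,R))\gtrsim R\sqrt{q\rho}$.*

*(b) For every unit vector $u\in\mathbb R^n$ there is an $s$-sparse unit vector $\beta$ with $u^\top X\beta\ge(1-o(1))\sqrt{2s\log(p/n)}$, where $o(1)$ does not depend on $u$.*

**Lemma 2.** *Let $W\succ0$ and $T$ be $q\times q$ matrices, possibly random, whose singular values lie between positive constants. Suppose that $6\lambda_n\|(\Sigma^0)^{1/2}WT^{-\top}\|\le\lambda\lesssim\lambda_n$ and*
$$\langle eW,e\rangle\le\langle\xi W,e\rangle+\lambda\big(\|C^0T\|_{2,1}-\|\widehat CT\|_{2,1}\big).\tag{S4}$$
*Then, on $\mathcal E$ and for large $n$,*
$$\|e\|_F^2+\lambda_n\|\Delta\|_{2,1}+\|\widehat S-\xi^\top\xi\|_F\lesssim\rho .$$

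The lower bounds rest on a deterministic notion. Fix $X$ and a program. A *$\delta$-fit* of a parameter $(C^0,\Omega^0)$ consists of

- a noise matrix with $\|\xi^\top\xi-\Sigma^0\|_F\le\delta$, and
- a minimizer for the resulting data with $\operatorname{Error}\le\delta^2$.

If a parameter has no $\delta$-fit, then no minimizer has $\operatorname{Error}\le\delta^2$ on the event $\|\xi^\top\xi-\Sigma^0\|_F\le\delta$.

Suppose $\delta$ is below a small constant. In any $\delta$-fit, the singular values of $\widehat\Omega$ and $r$ then lie between positive constants, and
$$\|\widehat S-\Sigma^0\|_F+\|\widehat S-\widehat\Omega^{-1}\|_F\lesssim\delta.\tag{S5}$$

## Proof of Theorem 1

**Proposition 1.** *Let $X$ be arbitrary. Let $\mathcal C$ be a nonempty set such that $CT\in\mathcal C$ whenever $C\in\mathcal C$ and $\|T\|\le1$. There are constants $\delta_0,K>0$ for which the following holds for each of the three losses and every convex penalty. If $\delta\le\delta_0$ and every parameter in $\mathcal C\times\{\underline\omega I,\bar\omega I\}$ has a $\delta$-fit, then $\gamma(\mathcal C)\le K\sqrt q\,\delta$.*

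**Proof.** *Step 1: comparing two fits.* Write $\Theta=\Omega^\alpha$, and regard $P$ as a convex function of $(C\Theta,\Theta)$. Consider the segment from a minimizer $(\widehat C\widehat\Theta,\widehat\Theta)$ to any point $(C\Theta,\Theta)$. Along it, the coefficient matrix has initial velocity $(C-\widehat C)\Theta\widehat\Theta^{-1}$. Let $\dot A$ be the initial velocity of $A(\Omega)$.

The gradient of (1) in $\Omega$ vanishes at $S=\Omega^{-1}$, so the initial velocity of $\ell(\Omega)$ is $-\frac12\operatorname{Tr}(\dot A\widehat\Omega^{-1})$. Optimality and the convexity of $P$ therefore give
$$P(C\Theta,\Theta)-\widehat P\ \ge\ \langle g,\mathsf X(C-\widehat C)\Theta\rangle-\tfrac12\operatorname{Tr}\big[\dot A(\widehat S-\widehat\Omega^{-1})\big],\qquad g=rA(\widehat\Omega)\widehat\Theta^{-1},\tag{S6}$$
where $\widehat P$ is the penalty at the minimizer.

Now take two $\delta$-fits whose true coefficient matrices are $C$ and $C'$, and mark the second by primes. Apply (S6) at the first minimizer, in the direction of the second. The singular values of $g$ lie between positive constants, and $\|\dot A\|\lesssim1$. Hence $\|g\|_F+\|\dot A\|_F\lesssim\sqrt q$. By (S5) and the bounds $\|e\|_F,\|e'\|_F\le\delta$,
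$$\widehat P'-\widehat P\ \ge\ \langle g,\mathsf X(C'-C)\widehat\Theta'\rangle-\eta,\qquad \eta=K_1\sqrt q\,\delta,\tag{S7}$$
for a constant $K_1$.

Fix one fit for each parameter. Let $P^+(C),\Theta^+(C),g(C)$ be the values of $\widehat P,\widehat\Theta,g$ in the fit of $(C,\bar\omega I)$. Define $P^-(C),\Theta^-(C)$ in the same way from $(C,\underline\omega I)$. Three instances of (S7) are
$$\begin{aligned}
P^+(C')-P^+(C)&\ge\langle g(C),\mathsf X(C'-C)\Theta^+(C')\rangle-\eta,\\
P^-(C)-P^+(C')&\ge-\langle g(C'),\mathsf X(C'-C)\Theta^-(C)\rangle-\eta,\\
P^+(C)-P^-(C)&\ge-\eta .
\end{aligned}$$
Their sum does not involve the penalty:
$$\langle g(C'),\mathsf X(C'-C)\Theta^-(C)\rangle\ \ge\ \langle g(C),\mathsf X(C'-C)\Theta^+(C')\rangle-3\eta.\tag{S8}$$

*Step 2: iteration.* If $\delta_0$ is small, there are constants $0<a<b$ such that $0\prec\Theta^-(C)\preceq aI$ and $\Theta^+(C)\succeq bI$ for all $C$. Choose $\theta\in(a/b,1)$ and put $h_k=(1-\theta)\theta^k$.

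Fix $C_*\in\mathcal C$ and set $T_0=0$. Given $T_k$, take a polar decomposition with $O_k$ orthogonal, and define $T_{k+1}$:
$$G_k=(\mathsf XC_*)^\top g(C_*T_k)=O_k|G_k|,\qquad T_{k+1}=T_k+h_kO_k .$$
Since $\sum_kh_k=1$, every $C_*T_k$ belongs to $\mathcal C$.

Use (S8) with $C=C_*T_k$ and $C'=C_*T_{k+1}$. Its left side is at most $ah_k\|G_{k+1}\|_*$. The inner product on its right side is $h_k\operatorname{Tr}\{|G_k|\Theta^+(C')\}\ge bh_k\|G_k\|_*$. So $x_k=h_k\|G_k\|_*$ satisfies
$$x_{k+1}-x^*\ \ge\ \frac{\theta b}{a}\,(x_k-x^*),\qquad x^*=\frac{3\theta\eta}{\theta b-a}.$$
The matrices $G_k$ are bounded in $k$, so $x_k\to0$. Since $\theta b/a>1$, this forces $x_0\le x^*$. We have shown that
$$\|(\mathsf XC_*)^\top g(0)\|_*\lesssim\eta\quad\text{for every }C_*\in\mathcal C .$$
Finally, write $g(0)=UM$ with $U^\top U=I$ and $\|M^{-1}\|\lesssim1$. Then $\langle U,\mathsf XC_*\rangle\le\|(\mathsf XC_*)^\top U\|_*\lesssim\eta$, and $U$ does not depend on $C_*$. ∎

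**Part (a).** Take $\delta=c'\min(1,R\sqrt\rho)$ with a small constant $c'$. By Lemma 1(a) and Proposition 1, every convex penalty has a parameter with no $\delta$-fit. If $R\ge R_0$ with $R_0$ large, (S3) shows that $\|\xi^\top\xi-\Sigma^0\|_F\le\delta$ with probability tending to one. This event is independent of $X$, and (a) follows.

*Remark.* A minimum signal condition does not remove the obstruction. If $\bar\omega>4\underline\omega$, we may take $\theta<1/2$, and then each $T_k$ with $k\ge1$ has singular values at least $1-2\theta$. For $q=1$, the proof of Lemma 1(a) needs only vectors with $s$ equal nonzero entries. In that case the failure occurs either at $C^0=0$ or at a vector whose $s$ nonzero entries are all of order $R/\sqrt s$.

**Part (b).** A minimizer exists by coercivity. Optimality in $C$ at fixed $\widehat\Omega$ gives (S4) with $W=A(\widehat\Omega)$, $T=\widehat\Omega$ and $\lambda=c_1\lambda_n$. For $c_1$ large, Lemma 2 and (S3) yield
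$$\|e\|_F^2+\lambda\|\Delta\|_{2,1}\lesssim\rho,\qquad\|\widehat S-\Sigma^0\|_F\lesssim\sqrt\rho .$$

At fixed $\widehat C$, the second derivatives of the three losses in a symmetric direction $H$ are
$$\tfrac12\operatorname{Tr}[(\Omega^{-1}H)^2],\qquad \sum_j\Big(\frac{v_j^\top\widehat Sv_j}{\Omega_{jj}}+\frac{H_{jj}^2}{2\Omega_{jj}^2}\Big),\qquad \operatorname{Tr}(H\widehat SH),$$
where $v_j=H_{\cdot j}-\Omega_{\cdot j}H_{jj}/\Omega_{jj}$. Each is $\gtrsim\|H\|_F^2$ on $\mathcal O$. The gradient at $\Omega^0$ has Frobenius norm $\lesssim\|\widehat S-\Sigma^0\|_F$.

Put $H=\widehat\Omega-\Omega^0$. Comparing the objective at $(\widehat C,\widehat\Omega)$ and at $(\widehat C,\Omega^0)$ gives
$$\|H\|_F^2\lesssim\sqrt\rho\,\|H\|_F+\lambda\|\widehat CH\|_{2,1}\le\big(\sqrt\rho+\lambda\sqrt s\,R+\lambda\|\Delta\|_{2,1}\big)\|H\|_F .$$
Hence $\|H\|_F\lesssim R\sqrt\rho$. ∎

## Proof of Theorem 2

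**Part (a).** Work with a design that satisfies Lemma 1(b). We show that, for a small constant $\delta$, every convex criterion has a parameter with no $\delta$-fit. The claim then follows from (S3). Suppose to the contrary that every parameter has a $\delta$-fit, and fix one for each.

*Step 1: constants.* Put $J_0=(1-\tau)^{1/4}J_*$. If $q=1$, let $J=J_*=2$. If $q\ge2$, choose $J$ with $\max(2,J_0)<J<J_*$. In both cases choose $J_1\in(J_0,J)$.

For each unit vector $u\in\mathbb R^q$ there is a matrix $\Omega_u$ with
$$1+(u^\top\Omega_uu)(u^\top\Omega_u^{-1}u)=J,$$
whose spectrum lies in $(\underline\omega,\bar\omega)$ and does not depend on $u$. This is trivial for $q=1$. For $q\ge2$, let $u$ bisect two orthonormal eigenvectors with eigenvalues $x$ and $y$. The product above is then $(x+y)^2/(4xy)$, which takes every value in $[1,J_*-1)$.

Below, $\epsilon$ is a small constant chosen after $J$ and $J_1$, and $\delta$ is chosen after $\epsilon$.

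*Step 2: comparing two fits.* Argue as for (S6), with the convex function $\Pi$ in place of $P$. This gives
$$\Pi(C\Omega,\Omega)-\widehat\Pi\ \ge\ \langle r,\mathsf X(C-\widehat C)\Omega\rangle-\tfrac12\operatorname{Tr}[\widehat S(\Omega-\widehat\Omega)] .$$
By (S5), the fits of $(C,\Omega)$ and $(C',\Omega')$ therefore satisfy
$$\widehat P'-\widehat P\ \ge\ \langle r,\mathsf X(C'-C)\widehat\Omega'\rangle-D(\Omega,\Omega')-O(\delta),\tag{S9}$$
where $D(\Omega,\Omega')=\frac12\{\operatorname{Tr}(\Omega^{-1}\Omega')-q-\log\det(\Omega^{-1}\Omega')\}$.

Take $C'=C$, and cut the segment from $\Omega$ to $\Omega'$ into $\lceil\delta^{-1/2}\rceil$ equal pieces. On each piece $D=O(\delta)$. Summing (S9) in both directions shows that $\widehat P$ varies by $O(\sqrt\delta)$ among the fits with a common $C$.

Let $r_0$ be the residual in the fit of $(0,\bar\omega I)$. Its first column has norm $\bar\omega^{-1/2}+O(\delta)$. By Lemma 1(b), there is an $s$-sparse vector $\beta$ of norm $R$ with
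$$\bar\omega\,\|r_0^\top\mathsf X\beta\|\ \ge\ \{1-o(1)-O(\delta)\}\,\frac{\sqrt{n_*/n}}{J_*}\ \ge\ \frac1{J_0}.\tag{S10}$$

For $t$ in the unit ball of $\mathbb R^q$, the matrix $\beta t^\top$ belongs to $\mathcal C(s,R)$. Let $\phi(t)$ be the value of $\widehat P$ in the fit of $(\beta t^\top,\bar\omega I)$. For the fit of $(\beta t^\top,\Omega)$, put $a=a(t,\Omega)=r^\top\mathsf X\beta$. If $\delta$ is small enough, (S9) gives
$$\phi(t')-\phi(t)\ \ge\ (t'-t)^\top\Omega'a-D(\Omega,\Omega')-\epsilon^3\big(1+\|t'-t\|\,\|\Omega a\|\big)\tag{S11}$$
for all $t,t'$ in the ball and all $\Omega,\Omega'\in\mathcal O$. The vectors $a$ are bounded for the given $X$ and $\beta$. Taking $t'=0$ therefore shows that $\phi$ is bounded above on the ball.

*Step 3: ascents.* Call a step within the ball an *ascent* if it increases $\phi$ by at least $\epsilon$. By (S11) with $\Omega'=\Omega$,
$$\text{a step from $t$ along $\Omega a$ of length }\epsilon(1+2\epsilon^2)/\|\Omega a\|\text{ is an ascent,}\tag{S12}$$
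provided that it stays in the ball. By (S10), there is thus an ascent from $0$ of length $h_0\le\epsilon J_1$.

We claim that an ascent of length $h$ ending at $t$ can be followed by one of length at most $(1-J_1\epsilon)h$, whenever $\|t\|+(1-J_1\epsilon)h\le1$. Since $\sum_{k\ge0}h_0(1-J_1\epsilon)^k\le1$, the claim produces infinitely many consecutive ascents in the ball. This contradicts the upper bound on $\phi$.

To prove the claim, let the ascent go from $t-hu$ to $t$, where $\|u\|=1$. Put $\Omega=\Omega_u$, $a=a(t,\Omega)$ and $v=h\Omega a$. If $\|v\|\ge\epsilon(1+2J\epsilon)$, then (S12) gives the required ascent.

Suppose instead that $\|v\|<\epsilon(1+2J\epsilon)$. Inequality (S11) with $t'=t-hu$ and $\Omega'=\Omega$ gives $u^\top v\ge\epsilon-2\epsilon^3$. Hence $\|v-\epsilon u\|^2=O(\epsilon^3)$.

Let $H=\Omega uu^\top+uu^\top\Omega$. Then $u^\top H\Omega^{-1}u=J$ and $\operatorname{Tr}[(\Omega^{-1}H)^2]=2J$. For small $\epsilon$, the matrices $\Omega\pm\epsilon H$ lie in $\mathcal O$, and
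$$D(\Omega,\Omega\pm\epsilon H)=\tfrac12J\epsilon^2+O(\epsilon^3),\qquad hu^\top(\Omega\pm\epsilon H)a=u^\top v\pm J\epsilon^2+O(\epsilon^{5/2}).$$
Apply (S11) backward, with $t'=t-hu$ and $\Omega'=\Omega-\epsilon H$. Its left side is at most $-\epsilon$, so
$$u^\top v\ \ge\ \epsilon+\tfrac12J\epsilon^2-O(\epsilon^{5/2}).$$
Now apply (S11) forward, with $t'=t+(1-J_1\epsilon)hu$ and $\Omega'=\Omega+\epsilon H$:
$$\phi(t')-\phi(t)\ \ge\ (1-J_1\epsilon)\big(\epsilon+\tfrac32J\epsilon^2\big)-\tfrac12J\epsilon^2-O(\epsilon^{5/2})=\epsilon+(J-J_1)\epsilon^2-O(\epsilon^{5/2}).$$
This is at least $\epsilon$ when $\epsilon$ is small. The claim and part (a) follow.

**Part (b).** *Step 1: the penalty.* Let $\lambda=24\sqrt{\bar\omega}\,\lambda_n$ and $\mathcal Z=\{Z\in\mathbb R^{p\times q}:\|Z\|_{2,\infty}\le1\}$. Define
$$f(N)=\operatorname{Tr}N+5\kappa\|N\|_F^2,\qquad \varphi(C)=\max_{Z\in\mathcal Z}f(\lambda Z^\top C),\qquad \nu(C)=\max_{Z\in\mathcal Z}\|\lambda Z^\top C\|.$$
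The function $\nu$ is a norm, and $\nu(C)\le\lambda\|C\|_{2,1}$. Let
$$\mathcal D=\{(C\Omega,\Omega):\ \nu(C)\le1/(20\kappa),\ \Omega\in\mathcal O\},\qquad F_Z(B,\Omega)=f(\lambda Z^\top B\Omega^{-1})-\tfrac12\log\det\Omega .$$

We show that on the compact set $\mathcal D$, each $F_Z$ lies above all its tangent planes at points of $\mathcal D$. Take $(C\Omega,\Omega)$ and $(C'\Omega',\Omega')$ in $\mathcal D$. Put
$$N=\lambda Z^\top C,\quad N'=\lambda Z^\top C',\quad T=(I+10\kappa N)^\top,\quad V=\Omega^{-1/2}\Omega'\Omega^{-1/2}.$$
Let $Q$ be the symmetric part of $\Omega^{-1/2}T(N'-N)\Omega^{1/2}$. The singular values of $T$ lie in $[1/2,3/2]$. It follows that $\|Q\|\le1/4$ and $\|Q\|_F^2\le\frac94\kappa\|N'-N\|_F^2$.

The tangent plane inequality at the first point reads
$$f(N')-f(N)\ \ge\ \operatorname{Tr}(QV)-\tfrac12(\operatorname{Tr}V-q-\log\det V).$$
Its left side equals $\operatorname{Tr}Q+5\kappa\|N'-N\|_F^2$. The maximum of its right side over $V\succ0$ is
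$$-\tfrac12\log\det(I-2Q)\le\operatorname{Tr}Q+2\|Q\|_F^2 .$$
The inequality therefore holds.

Let $\Pi$ be the supremum of these tangent planes over $Z\in\mathcal Z$ and points of $\mathcal D$, with $\Pi=+\infty$ for $\Omega\notin\mathcal O$. Then $\Pi$ is convex and equals $\max_ZF_Z$ on $\mathcal D$. It defines a convex criterion whose penalty is $P=\varphi(C)$ on $\mathcal D$.

*Step 2: the error.* We have $\nu(C^0)\le\lambda\sqrt s\,R$ and $J_*\ge\kappa/4$. Also $q+\log p\le3\log(p/n)$ for large $n$. Thus $n\ge c_0n_*$, with a large absolute constant $c_0$, implies $\nu(C^0)\le1/(40\kappa)$.

Consider any minimizer of the criterion over the compact set
$$\mathcal D'=\mathcal D\cap\{\|\Omega-\Omega^0\|\le\underline\omega\}.$$
At fixed $\widehat\Omega$, the segment from $\widehat C$ to $C^0$ is feasible. By Danskin's theorem, the derivative of $\varphi$ in this direction is $\lambda\langle Z,(C^0-\widehat C)T\rangle$. Here $Z$ is some maximizer in the definition of $\varphi(\widehat C)$, and $T=(I+10\kappa\lambda Z^\top\widehat C)^\top$.

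First-order optimality of $Z$ over the convex set $\mathcal Z$ gives $\langle Z,\widehat CT\rangle=\|\widehat CT\|_{2,1}$. Since $\langle Z,C^0T\rangle\le\|C^0T\|_{2,1}$, we obtain (S4) with $W=\widehat\Omega$. Moreover, $\|(\Sigma^0)^{1/2}\widehat\Omega T^{-\top}\|\le4\sqrt{\bar\omega}$ on $\mathcal D'$. Lemma 2 applies and gives
$$\|e\|_F^2\lesssim\rho,\qquad\nu(\widehat C)\le\frac1{40\kappa}+O(\rho).$$

At fixed $\widehat C$, the penalty does not depend on $\Omega$. Strong convexity of the likelihood loss on $\mathcal O$ then gives
$$\|\widehat\Omega-\Omega^0\|_F\lesssim\|\widehat S-\Sigma^0\|_F\lesssim\sqrt\rho .$$

For large $n$, every minimizer over $\mathcal D'$ is thus interior to $\mathcal D'$ relative to $\{\Omega\in\mathcal O\}$. By convexity, it is a global minimizer. The set of global minimizers is connected and misses the relative boundary of $\mathcal D'$, so it is contained in $\mathcal D'$. This proves (b).

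**Part (c).** Put
$$\lambda_0=\sqrt{2\log(p/n)/n},\qquad \chi=(1+\tau)^{1/4},\qquad \Lambda=2\chi\sqrt{\bar\omega}\,\lambda_0 .$$
The sample size condition gives $\Lambda\|C^0\|_1\le\Lambda\sqrt s\,R\le1/\chi$.

Fix $0<\epsilon<\chi-1$, and first minimize the criterion under the restriction $|\Omega/\Omega^0-1|\le\epsilon$. A minimizer exists because (4) is a barrier for a bounded set. With $m(x)=\Lambda/\{2\widehat\Omega(1-\Lambda x)\}$, optimality in $C$ gives
$$\|e\|^2\le\langle\xi,e\rangle+m(\|\widehat C\|_1)\big(\|C^0\|_1-\|\widehat C\|_1\big).$$
Since $m$ is increasing, the inequality remains true with $\lambda=m(\|C^0\|_1)$ in place of $m(\|\widehat C\|_1)$. We have
$$\frac{\chi}{1+\epsilon}\cdot\frac{\lambda_0}{\sqrt{\Omega^0}}\le\lambda\lesssim\lambda_0 .$$
On $\mathcal E$, $\|\xi\|=(\Omega^0)^{-1/2}+o(1)$. Therefore $\lambda-\|\xi\|\lambda_0\gtrsim\lambda_0$.

The vector $z=X^\top\xi/\|\xi\|$ is standard normal. Let $x=\sqrt{2\log(p/n)}$ and $\zeta^2=n^{-1}\sum_j(|z_j|-x)_+^2$. Then
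$$\mathbb E\,\zeta^2\le\frac pn\cdot\frac{4e^{-x^2/2}}{\sqrt{2\pi}\,x^3}\to0,\qquad \langle\xi,e\rangle\le\|\xi\|\big(\lambda_0\|\Delta\|_1+\zeta\|\Delta\|\big).$$
Using $\|C^0\|_1-\|\widehat C\|_1\le2\sqrt s\|\Delta\|-\|\Delta\|_1$ and then (S2), we find
$$\|e\|^2+\lambda_0\|\Delta\|_1\lesssim(\zeta+\sqrt\rho)\|\Delta\|\lesssim(\zeta+\sqrt\rho)\big(\|e\|+\lambda_0\|\Delta\|_1\big).$$
So $\|e\|\to0$ in probability, uniformly over the class.

At fixed $\widehat C$, the estimate $\widehat\Omega$ is the point of the restricted interval closest to $1/\|r\|^2$. Hence $\widehat\Omega-\Omega^0\to0$, and the restriction is inactive. The last paragraph of the proof of (b) now shows that the restricted minimizers are exactly the global ones. ∎

## Proof of Theorem 3

The function $(M,V)\mapsto\operatorname{Tr}(MV^{-1}M^\top)$ is jointly convex for $V\succ0$. The first term of (5) is a positive multiple of this function, composed with the affine map $(C,\Omega)\mapsto(Y-XC,\,wI-\Omega)$. For the second term,
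$$\psi''(x)=\frac{w-3x}{x^2(w-x)^3}\gtrsim1\quad\text{on }[\underline\omega,\bar\omega].$$
The trace of a convex scalar function is convex on symmetric matrices, so $\operatorname{Tr}\psi$ is strongly convex on $\mathcal O$. Thus $L_n^\circ$ is jointly convex, and strongly convex in $\Omega$.

A minimizer of (7) exists by coercivity. Optimality in $C$ gives (S4) with $W=(wI-\widehat\Omega)^{-1}$ and $T=I$. By Lemma 2,
$$\|e\|_F^2+\|\widehat S-\xi^\top\xi\|_F\lesssim\rho .$$

By (6), the gradient in $\Omega$ at $(\widehat C,\Omega^0)$ is within $O(\rho)$, in Frobenius norm, of
$$\Gamma=\tfrac12(wI-\Omega^0)^{-1}(\xi^\top\xi-\Sigma^0)(wI-\Omega^0)^{-1}.$$
Each entry of $\Gamma$ is an average of $n$ independent centered variables with bounded sub-exponential norm. For $c_2$ large, the Cauchy–Schwarz and Bernstein inequalities give
$$\mathbb E(|\Gamma_{ij}|-\lambda_\Omega)_+^2\le(\mathbb E\,\Gamma_{ij}^4)^{1/2}\,\mathbb P(|\Gamma_{ij}|>\lambda_\Omega)^{1/2}\lesssim\frac1{nq^2}.$$
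Since $n\rho\to\infty$, Markov's inequality shows that $\sum_{i,j}(|\Gamma_{ij}|-\lambda_\Omega)_+^2\le\rho$ with probability tending to one.

Put $H=\widehat\Omega-\Omega^0$, and compare the objective at $(\widehat C,\widehat\Omega)$ and at $(\widehat C,\Omega^0)$. For a constant $c>0$,
$$c\|H\|_F^2\le O(\sqrt\rho)\|H\|_F+\lambda_\Omega\big(\|H\|_1+\|\Omega^0\|_1-\|\widehat\Omega\|_1\big)\le\big\{O(\sqrt\rho)+2\lambda_\Omega\sqrt{a_0}\big\}\|H\|_F .$$
This gives the stated rate. ∎

## Proofs of Lemmas 1–2

**Proof of Lemma 1.** (a) By scaling, take $R=1$. Let $m=\lceil n^{3/2}/s\rceil$ and $b=\lfloor p/(ms)\rfloor$. Since $p\ge n^2$, we have $\log b\gtrsim\log p$. Select $m$ disjoint blocks $X_{(1)},\dots,X_{(m)}$ of $sb$ columns each.

For $G\in\mathbb R^{sb\times q}$, let $F(G)$ be the maximum of $\langle G,C\rangle$ over matrices $C$ with at most $s$ nonzero rows and $\|C\|\le1$. The function $F$ is $\sqrt q$-Lipschitz in Frobenius norm. We bound its mean from below in two ways, for standard Gaussian $G$.

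First, $F(G)\ge\sum_i\sigma_i$, where the $\sigma_i$ are the singular values of the first $s$ rows of $G$. We have $\mathbb E\sum_i\sigma_i^2=sq$ and $\mathbb E\sum_i\sigma_i^4=sq(s+q+1)$. Hölder's inequality gives
$$\mathbb EF\ge\frac{sq}{\sqrt{s+q+1}}\gtrsim q\sqrt s .$$

Second, split the rows into $s$ cells of size $b$, and assign $l=\lfloor s/q\rfloor$ distinct cells to each column. In each assigned cell, let $C$ have the entry $l^{-1/2}$ at the position where that column of $G$ is largest. The columns of $C$ are orthonormal, so
$$\mathbb EF\gtrsim q\sqrt{l\log b}\gtrsim\sqrt{sq\log p}.$$

Together these give $\mathbb EF\ge\mu:=c\sqrt{sq(q+\log p)}$ for an absolute constant $c>0$.

For fixed $U$, the matrices $X_{(k)}^\top U$ are independent and standard Gaussian. Gaussian concentration yields
$$\mathbb P\Big\{\max_kF(X_{(k)}^\top U)<\mu/2\Big\}\le\exp\{-m\mu^2/(8q)\}\le\exp(-c'n^{3/2}q).$$
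The matrices $U$ have a $1/n$-net in Frobenius norm with at most $(3n^2)^{nq}$ points. A union bound therefore covers the net.

With probability tending to one, every column of $X$ has norm at most $2\sqrt n$. Then $\|XC\|_F\le2\sqrt{sn}$ on $\mathcal C(s,1)$, so moving $U$ to the net changes $\langle U,XC\rangle$ by at most $2\sqrt{s/n}=o(1)$. Dividing by $\sqrt n$ proves (a).

(b) Let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ entries of $z$ that are largest in absolute value. It is the maximum of $z^\top v$ over $k$-sparse unit vectors $v$.

For a compact set $\mathcal V$ of unit vectors, the min–max inequality of Gordon [1985] gives
$$\mathbb E\min_{\|u\|=1}\max_{v\in\mathcal V}u^\top Xv\ \ge\ \mathbb E\max_{v\in\mathcal V}z^\top v-\sqrt n,\qquad z\sim N(0,I_p).$$
Take $\mathcal V$ to be the $n$-sparse unit vectors. Choosing the largest entry in each of $n$ disjoint cells of size $\lfloor p/n\rfloor$ shows that
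$$\mathbb E\|z\|_{(n)}\ge(1-o(1))\sqrt{2n\log(p/n)}.$$
The function $\min_u\|X^\top u\|_{(n)}$ is $1$-Lipschitz in $X$. It is therefore at least $(1-o(1))\sqrt{2n\log(p/n)}$ with probability tending to one. Finally, $\|z\|_{(s)}\ge\sqrt{s/n}\,\|z\|_{(n)}$ for every $z$. ∎

**Proof of Lemma 2.** By (S1) and the lower bound on $\lambda$,
$$\langle\xi W,e\rangle=\langle\mathsf X^\top\xi WT^{-\top},\Delta T\rangle\le\tfrac\lambda2\|\Delta T\|_{2,1}.$$
Since $C^0T$ has at most $s$ nonzero rows,
$$\|C^0T\|_{2,1}-\|\widehat CT\|_{2,1}\le2\sqrt s\,\|\Delta T\|_F-\|\Delta T\|_{2,1}.$$
Thus (S4) implies
$$\|e\|_F^2+\lambda_n\|\Delta\|_{2,1}\lesssim\sqrt\rho\,\|\Delta\|_F .$$
Apply (S2) to each column of $\Delta$ and use Minkowski's inequality. This gives $\|\Delta\|_F\le4\|e\|_F+36\lambda_n\|\Delta\|_{2,1}$. Since $\rho\to0$, the last term can be absorbed on the left of the previous display. Hence $\|e\|_F^2+\lambda_n\|\Delta\|_{2,1}\lesssim\rho$. Lastly,
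$$\|\widehat S-\xi^\top\xi\|_F\le\|e\|_F^2+2\|\mathsf X^\top\xi\|_{2,\infty}\|\Delta\|_{2,1}\lesssim\rho .\qquad∎$$
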